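# Dimension-free posterior contraction for the error covariance matrix in multi-response regression under scale-mixed inverse-Wishart priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale mixtures of inverse-Wishart distributions are common default priors for a covariance matrix. For multi-response regression with $q$ responses and $n$ samples, Sarkar, Khare and Ghosh showed that the resulting posteriors contract in spectral norm at rate $\sqrt{q/n}$, provided that $q=o(n)$ and that the true covariance matrix $\Sigma_0$ and the design are well conditioned. We determine the exact order of the posterior error without these restrictions. If the mixing densities have exponential tails and the average variance is bounded below, this order is $\|\Sigma_0\|(\sqrt{r/n}+r/n)$ plus explicit regression terms, where $r=\operatorname{tr}\Sigma_0/\|\Sigma_0\|$. No relation between $q$ and $n$ is required, so the unmodified priors adapt to the effective rank. The tail condition is essentially necessary. For every mixing density with no exponential moment, including the log-normal, the relative error can diverge even when $r\le2$. Parallel results are obtained for the matrix-$F$ prior.

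## 1. Introduction

Bayesian analysis of a multivariate linear model needs a prior for the error covariance matrix $\Sigma$. The inverse-Wishart (IW) prior is conjugate, but it is hard to make weakly informative, and so its scale matrix is often given a prior of its own. A diagonal scale matrix with independent entries yields the diagonal scale-mixed IW (DSIW) family. Its members include the gamma mixture of Huang and Wand [7], the truncated-normal and log-normal mixtures of O'Malley and Zaslavsky [14], and the uniform mixture of Gelman et al. [6]. A Wishart scale matrix yields the matrix-$F$ prior of Mulder and Pericchi [13].

For the plain IW prior, the spectral-norm contraction rate $\sqrt{q/n}$ was obtained in [5, 10]. Sarkar, Khare and Ghosh [17, Theorems 4.1 and 4.2] extended it to the DSIW and matrix-$F$ priors in multi-response regression. They assume $q=o(n)$, a true covariance matrix $\Sigma_0$ with eigenvalues bounded above and below, $p=O(\sqrt{nq})$ covariates, a well-conditioned design, and a bound on the ridge parameter. The later Bernstein–von Mises theorems of [18] for these priors keep the eigenvalue condition and require $q^5=o(n)$.

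Results for $q>n$ have relied on additional structure. One approach builds a factor model into the procedure [1, 15]. Another assumes a spiked $\Sigma_0$ and studies its leading eigenvalues and eigenvectors [8, 11]. The closest of these to our setting is [11], which uses an IW prior with fixed scale. Its contraction theorem for eigenvalues assumes separated spikes and $q=o(n^2)$.

The sample covariance matrix needs no such structure. Koltchinskii and Lounici [9] proved that for Gaussian data its error has order $\|\Sigma_0\|(\sqrt{r/n}+r/n)$ in every dimension, where $r$ is the effective rank. It is not evident that a scale-mixed IW posterior can match this. It has $q$ or more latent scale parameters, and when $q\gg n$ the prior has far more degrees of freedom than the data.

We show that it does match it for the gamma, truncated-normal and uniform mixtures (Theorem 4.1), and for a suitably scaled matrix-$F$ prior (Theorem 4.2). The upper bound holds for every dimension, design, coefficient matrix and ridge parameter, and it contains the two theorems of [17]. The lower bound has the same order at each individual $\Sigma_0$. We also show that the choice of mixing density, which does not affect the rate in [17], now decides the outcome. Among densities with regular tails, the dimension-free rate holds if and only if the tail is at most exponential (Theorem 5.1).

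Two ingredients drive the upper bound. One is an effective-rank concentration inequality for IW matrices. The other is a change of variables that bounds the norm and the trace of the latent scale matrix uniformly over all data sets.

Sections 2 and 3 describe the model and the priors. Section 4 states the contraction results and Section 5 the converse results. Proofs are in Section 6, apart from three technical lemmas proved in the Appendix. Section 7 lists what remains open.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $|M|$ for the determinant of a matrix, and $\preceq$ for the positive semidefinite order. For a random scalar or matrix $U$, put $[U]_s=(\mathbb E\|U\|^s)^{1/s}$, and let $[U]_{s|Y}$ be the same quantity conditionally on $Y$. We write $\Sigma\sim IW(a,\Psi)$ if $\Sigma^{-1}\sim W(a,\Psi^{-1})$. For $M\succeq0$, set
$$\omega(M)=\sqrt{\|M\|\operatorname{tr}M/n}+\operatorname{tr}M/n .$$
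The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the hyperparameter $\nu$ and the constants in the assumptions.

## 2. Preliminaries and model formulation

The working model is
$$Y=XB+E,$$
where $Y$ is $n\times q$, $X$ is a fixed $n\times p$ matrix, and the rows of $E$ are i.i.d. $N_q(0,\Sigma)$. Under the true distribution $\mathbb P_0$ we have $Y=XB_0+E$, where the rows $e_1,\dots,e_n$ of $E$ are i.i.d. with mean zero and positive definite covariance matrix $\Sigma_0$. They need not be Gaussian. All of $p,q,X,B_0,\Sigma_0$ and the error law may depend on $n$. The case $X=0$ is called the *i.i.d. model*.

We write $\Pi_n(\cdot\mid Y)$ for the posterior, and $\mathbb P$ for the joint law of $Y\sim\mathbb P_0$ and a posterior draw. Thus
$$\mathbb P(\cdot)=\mathbb E_{\mathbb P_0}\Pi_n(\cdot\mid Y).$$
The symbols $\mathbb E$, $O_P$ and $o_P$ refer to this law.

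**Definition 2.1.** The *effective rank* of $\Sigma_0$ is $r=\operatorname{tr}\Sigma_0/\|\Sigma_0\|\in[1,q]$.

**Definition 2.2.** A sequence $\epsilon_n$ is the *exact contraction rate* if
$$\mathbb P\big(\epsilon_n/a_n\le\|\Sigma-\Sigma_0\|\le a_n\epsilon_n\big)\to1\qquad\text{for every }a_n\to\infty .$$
The posterior is *relatively consistent* if $\|\Sigma-\Sigma_0\|/\|\Sigma_0\|=o_P(1)$.

When $\|\Sigma_0\|\asymp1$, relative consistency is ordinary consistency. Since we allow $\|\Sigma_0\|$ to diverge, $\epsilon_n$ itself need not tend to zero.

## 3. Prior and posterior distributions

Fix $\nu>0$ and put $m=\nu+q-1$. For a ridge parameter $\lambda=\lambda_n>0$, the prior is
$$B\mid\Sigma\sim\mathcal{MN}_{p\times q}(0,\lambda^{-1}I_p,\Sigma),\qquad \Sigma\mid\Delta\sim IW(m,\Delta).$$
The first statement means that the rows of $B$ are i.i.d. $N_q(0,\Sigma/\lambda)$. The two families differ in the law of $\Delta$.

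### 3.1. The DSIW prior

Here $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_q)$, and the $\delta_i$ are independent with densities $\pi_i$ on $(0,\infty)$. The fixed multiplier $c_\nu$ of [17] is absorbed into $\delta_i$. In the terminology of that paper, IG-DSIW has gamma $\delta_i$, TN-DSIW has truncated-normal $\sqrt{\delta_i}$, U-DSIW has uniform $\delta_i$, and LN-DSIW has log-normal $\delta_i$.

### 3.2. Matrix-$F$ prior

Here $\Delta\sim W(\nu^*,\Psi)$, with $\nu^*>q-1$ and $\Psi$ positive definite.

### 3.3. Posterior distributions

Let
$$A=(I_n+XX^\top/\lambda)^{-1},\qquad S=Y^\top AY,\qquad N=n+\nu-2 .$$
Conjugacy gives (see [17, Lemmas 3.1 and 3.2])
$$\Sigma\mid\Delta,Y\sim IW(n+m,NM),\qquad M=(S+\Delta)/N. \tag{3.1}$$
The posterior density of $\Delta$ is proportional to its prior density times
$$L(\Delta)=|\Delta|^{m/2}\,|S+\Delta|^{-(n+m)/2}=|\Delta|^{-n/2}\,\big|I_n+A^{1/2}Y\Delta^{-1}Y^\top A^{1/2}\big|^{-(n+m)/2}. \tag{3.2}$$
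The second form follows from Sylvester's determinant identity. Under the matrix-$F$ prior we also have
$$\Delta\mid\Sigma,Y\sim W\big(m+\nu^*,(\Sigma^{-1}+\Psi^{-1})^{-1}\big). \tag{3.3}$$

We take the posterior to be proper $\mathbb P_0$-almost surely. This is automatic when the errors have a Lebesgue density, because the prior is proper. In general, the upper bounds below hold with the expectations restricted to the event of propriety.

## 4. Posterior contraction rates for $\Sigma$

The constants $\sigma_0,k_\sigma,x_0,b,K_0$ below are positive and do not depend on $n$.

**Assumption 1.** For every unit vector $u$, the sub-Gaussian norm of $u^\top\Sigma_0^{-1/2}e_1$ is at most $\sigma_0$.

This is the moment condition of [17].

**Assumption 2.** $\operatorname{tr}\Sigma_0\ge k_\sigma q$.

The average variance must not vanish relative to the scale of the prior. Every correlation matrix qualifies. The largest eigenvalue may diverge and the smallest may tend to zero, at any speed.

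**Assumption 3 (DSIW prior).** One of the following holds.

- **(a)** For every $i$, the function $e^{bx}\pi_i(x)$ is non-increasing on $(x_0,\infty)$.
- **(b)** For every $i$, $\pi_i$ is non-increasing on $(x_0,\infty)$ and $(\Sigma_0)_{ii}\le K_0$. Moreover, $q=o(n)$.

Case (a) is the main one, and it places no condition on $q$ or $\Sigma_0$. It covers IG-DSIW, TN-DSIW and U-DSIW with fixed hyperparameters. Case (b) covers all the mixing densities allowed in [17].

We make no assumption on $p$, $X$, $B_0$ or $\lambda$. They enter the rate through
$$d=\operatorname{tr}(I_n-A)\le\min(p,n),\qquad G=B_0^\top X^\top AXB_0 .$$
Here $d$ is the effective number of degrees of freedom of the ridge fit, and $G$ is the contribution of the signal to $S$. Define
$$\tau=\operatorname{tr}\Sigma_0+\frac{\operatorname{tr}G}{n},\qquad \beta=\frac{\|G-d\Sigma_0\|}{n},\qquad \epsilon_n=\sqrt{\frac{\|\Sigma_0\|\tau}{n}}+\frac{\tau}{n}+\beta . \tag{4.1}$$
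In the i.i.d. model, $\epsilon_n=\omega(\Sigma_0)=\|\Sigma_0\|(\sqrt{r/n}+r/n)$.

**Theorem 4.1 (Exact contraction rate for the DSIW prior).** *Let Assumptions 1–3 hold.*

*(i) There are constants $c,C,C'$ such that, for all large $n$ and all integers $2\le s\le cn$,*
$$\big(\mathbb E\|\Sigma-\Sigma_0\|^s\big)^{1/s}\le C\Big(\epsilon_n+\|\Sigma_0\|\sqrt{s/n}\Big), \tag{4.2}$$
*and*
$$\mathbb E_{\mathbb P_0}\Pi_n\big(\|\Sigma-\Sigma_0\|>C'\epsilon_n\mid Y\big)\le e^{-c\min(r,n)/2}. \tag{4.3}$$

*(ii) If $d\le n/2$, then $\epsilon_n$ is the exact contraction rate.*

By Jensen's inequality, (4.2) also bounds the risk of the posterior mean.

**Assumption 4 (Matrix-$F$ prior).** We have $\nu^*\le K_0q$, and one of the following holds.

- **(a)** $\|\Psi\|\le K_0$ and $\operatorname{tr}\Psi\le K_0n$.
- **(b)** $\|\Sigma_0\|\le K_0$ and $q=o(n)$.

Case (a) holds in every dimension for $\Psi=I_q/q$, and it holds for $\Psi=I_q$ when $q=O(n)$. Case (b) allows any $\Psi$.

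**Theorem 4.2 (Exact contraction rate for the matrix-$F$ prior).** *Under Assumptions 1, 2 and 4, both conclusions of Theorem 4.1 hold for the matrix-$F$ prior.*

*Remark.* These results contain Theorems 4.1 and 4.2 of [17]. The hypotheses of those theorems imply Assumptions 1 and 2 and the relevant case (b). They also give $\|\Sigma_0\|\asymp1$, $r\asymp q=o(n)$ and $d\le p=O(\sqrt{nq})$. Their conditions on the design and on $\lambda$ give
$$\|G\|\le\frac{\|B_0\|^2}{\lambda^{-1}+\|X\|^{-2}}=O(\sqrt{nq}).$$
Hence $\operatorname{tr}G/n\le q\|G\|/n=o(q)$ and $\epsilon_n\asymp\sqrt{q/n}$. So (4.3) recovers their rate with a probability bound that is exponentially small in $q$, and part (ii) shows that this rate is exact.

The next statement has the form of the theorems in [17], with the effective rank in place of the dimension.

**Corollary 4.3.** *In the setting of Theorem 4.1 or 4.2, suppose that $p\le n/2$, $p=O(\sqrt{nr})$ and $\lambda\|B_0\|^2=O(\|\Sigma_0\|\sqrt{nr})$. Then the exact contraction rate is*
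$$\|\Sigma_0\|\Big(\sqrt{r/n}+r/n\Big).$$
*In particular, the posterior is relatively consistent if and only if $r=o(n)$.*

For example, let $\Sigma_0$ be the equicorrelation matrix with a fixed correlation $\rho\in(0,1)$, so that $r\le1/\rho$. In the i.i.d. model, the Huang–Wand posterior then has relative error of exact order $n^{-1/2}$, however fast $q$ grows.

## 5. Failure of the rate for diffuse mixing distributions

We now show that the conditions in case (a) cannot be dropped. All results in this section concern the i.i.d. model.

**Theorem 5.1.** *Consider a DSIW prior with $\pi_i=\pi$ for all $i$, where $\int e^{bx}\pi(x)\,dx=\infty$ for every $b>0$. There is a sequence $q=q_n$ such that, for Gaussian data with $\Sigma_0=\operatorname{diag}(q,1/q,\dots,1/q)$,*
$$\mathbb P\big(\|\Sigma\|>n\|\Sigma_0\|/2\big)\to1 .$$

This $\Sigma_0$ satisfies Assumption 2 and has $r\le2$. Under Assumption 3(a), the relative error would therefore be of order $n^{-1/2}$.

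Suppose that $-\pi'(x)/\pi(x)$ has a limit $h\in[0,\infty]$ as $x\to\infty$. If $h>0$, then Assumption 3(a) holds. If $h=0$, then Theorem 5.1 applies. For such densities, *the rate $\epsilon_n$ holds in all dimensions under Assumptions 1 and 2 if and only if $h>0$.*

For the log-normal mixture, failure already occurs with $q<n$ and all eigenvalues at least one.

**Theorem 5.2.** *Consider the LN-DSIW prior with fixed hyperparameters. Let $q=\lfloor n/2\rfloor$, and let the data be Gaussian with $\Sigma_0=\operatorname{diag}(q,1,\dots,1)$, so that $r<2$. Then $\mathbb P(\|\Sigma-\Sigma_0\|>\|\Sigma_0\|/30)\to1$.*

The trace condition in Assumption 4(a) is also sharp.

**Theorem 5.3.** *Consider the matrix-$F$ prior with $\Psi=\psi_nI_q$, where $\psi_n=O(1)$ and $\operatorname{tr}\Psi/n\to\infty$. If Assumption 1 holds and $\operatorname{tr}\Sigma_0=O(q)$, then $\|\Sigma-\Sigma_0\|/\epsilon_n\to\infty$ in $\mathbb P$-probability.*

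## 6. Proofs of the theorems from Sections 4 and 5

We use two standard properties of $\Sigma\sim IW(n+m,NM)$; see [3] and [12, Section 3.2].

**(F1)** The compression of $\Sigma$ to a $k$-dimensional subspace is IW with $n+\nu+k-1$ degrees of freedom and the compressed scale matrix. In particular, $u^\top\Sigma u\sim Nu^\top Mu/\chi^2_{n+\nu}$.

**(F2)** Suppose $M=\operatorname{diag}(\mu_1,M_{22})$ with $\mu_1$ a scalar. Then the Schur complement $\Sigma_{22\cdot1}$ has law $IW(n+m,NM_{22})$. Given $\Sigma_{11}$ and $\Sigma_{22\cdot1}$, the vector $\Sigma_{21}$ has law $N\big(0,\Sigma_{11}^2\Sigma_{22\cdot1}/(N\mu_1)\big)$.

The following lemmas are proved in the Appendix. None of them restricts $q$.

**Lemma 6.1.** *If $\Sigma\sim IW(n+m,NM)$ and $2\le s\le n/8$, then*
$$[\Sigma-M]_s\le C\big(\omega(M)+\|M\|\sqrt{s/n}\big),\qquad[\operatorname{tr}\Sigma]_s\le C\operatorname{tr}M .$$

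**Lemma 6.2.** *For each $\eta>0$ there are $c_\eta>0$ and $n_\eta$ with the following property. If $n\ge n_\eta$ and $\Sigma\sim IW(n+m,NM)$, then for every fixed symmetric matrix $\Sigma_0$,*
$$P\big(\|\Sigma-\Sigma_0\|\le c_\eta\,\omega(M)\big)\le\eta .$$

Write $\epsilon_{n,s}=\epsilon_n+\|\Sigma_0\|\sqrt{s/n}$ and $\Sigma_*=\mathbb ES/n=\Sigma_0+(G-d\Sigma_0)/n$.

**Lemma 6.3.** *Under Assumption 1, for $2\le s\le n$ and every fixed $u\in\mathbb R^q$,*
$$[S/n-\Sigma_0]_s\le C\epsilon_{n,s},\qquad [u^\top(S/n-\Sigma_*)u]_s\le C\sqrt{s/n}\;u^\top(\Sigma_0+G/n)u .$$
*Moreover, $[\operatorname{tr}(S/n-\Sigma_*)]_s\le C\tau\sqrt{s/n}$ and $[\operatorname{tr}S]_s\le Cn\tau$.*

### 6.1. Proof of Theorem 4.1

As in [17], we split the error at the conditional mean $M$ in (3.1). Put $\xi=\|S/n-\Sigma_0\|$. Let $\iota=0$ in case (a) and $\iota=1$ in case (b), so that $\iota q/n\to0$ in both cases.

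**Step 1: the latent scale matrix.** We claim that, for integers $2\le s\le cn$,
$$[\Delta]_{s|Y}\le C(q+s)(1+\iota\xi),\qquad[\operatorname{tr}\Delta]_{s|Y}\le C(nq+\iota\operatorname{tr}S). \tag{6.1}$$

*Case (a).* Let $\phi(x)=x-\frac12(x-x_0)_+$. This is a bijection of $(0,\infty)$ with $x/2\le\phi(x)\le x$ and $\phi'\ge1/2$. Assumption 3(a) gives
$$\pi_i(\phi(x))\ge e^{b(x-x_0)_+/2}\,\pi_i(x).$$

In the normalizing integral $\int L(\Delta)\prod_j\pi_j(\delta_j)\,d\delta_j$, substitute $\phi(\delta_i)$ for a single coordinate $\delta_i$. By the first form in (3.2), the new value of $L$ is at least $2^{-m/2}L(\Delta)$. The Jacobian is at least $1/2$. Dividing by the normalizing integral gives
$$\mathbb E\big[e^{b(\delta_i-x_0)_+/2}\,\big|\,Y\big]\le2^{1+m/2}. \tag{6.2}$$

Now make the substitution in all coordinates at once, and use the second form in (3.2). The factor $|\Delta|^{-n/2}$ does not decrease. The $n\times n$ determinant grows by a factor of at most $2^n$, and the Jacobian is at least $2^{-q}$. Hence
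$$\mathbb E\Big[\exp\Big(\frac b2\sum_{i=1}^q(\delta_i-x_0)_+\Big)\,\Big|\,Y\Big]\le2^{\,q+n(n+m)/2}. \tag{6.3}$$

If $U\ge0$ and $\mathbb Ee^U\le e^a$, then $P(U>a+t)\le e^{-t}$, and so $[U]_s\le a+s$. Summing (6.2) over $i$ therefore gives $[\Delta]_{s|Y}\le C(q+s)$.

If $q\le n$, the trace bound follows from $\operatorname{tr}\Delta\le q\|\Delta\|$. If $q>n$, it follows from (6.3), because then $n(n+m)\le Cnq$.

*Case (b).* We use the one-coordinate Schur complement, as [17] does. Given $Y$ and the other coordinates, $\delta_i$ has density proportional to $\ell(x)\pi_i(x)$, where
$$\ell(x)=x^{m/2}(x+h_i)^{-(n+m)/2},\qquad h_i=S_{ii}-S_{i,-i}\big((S+\Delta)_{-i,-i}\big)^{-1}S_{-i,i}\in[0,S_{ii}].$$
Differentiation gives
$$\frac{x\ell'(x)}{\ell(x)}=\frac{mh_i-nx}{2(x+h_i)}. \tag{6.4}$$

For $x>x_i:=x_0+2mS_{ii}/n$, this implies $\ell'(x)/\ell(x)\le-n/(4(x+S_{ii}))$. Thus $(x+S_{ii})^{n/4}\ell(x)\pi_i(x)$ is non-increasing on $(x_i,\infty)$. A likelihood-ratio comparison with the density proportional to $(x+S_{ii})^{-n/4}$ on that interval gives
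$$\Pi_n\big(\delta_i>x_i+y(x_i+S_{ii})\mid Y\big)\le(1+y)^{-\alpha},\qquad y>0,\quad\alpha=n/4-1 .$$

A variable with tail $(1+y)^{-\alpha}$ has $j$-th moment $j!/((\alpha-1)\cdots(\alpha-j))$. Since $m\le n$ for large $n$, we obtain
$$[(\delta_i-x_i)_+]_{j|Y}\le C(1+S_{ii})\,j/n\qquad\text{for integers }1\le j\le n/8 .$$

Taking $j=s$ and summing over $i$ gives $[\operatorname{tr}\Delta]_{s|Y}\le C(q+\operatorname{tr}S)$.

For the norm, take $j=\max(s,\lceil\log q\rceil)$ and use $[\max_iU_i]_j\le q^{1/j}\max_i[U_i]_j$. This gives $[\Delta]_{s|Y}\le C(q+s)(1+\max_iS_{ii}/n)$. Since $S_{ii}/n\le K_0+\xi$, (6.1) follows.

**Step 2: the upper bound.** By Assumption 2, $q\le\tau/k_\sigma$ and $\|\Sigma_0\|\ge k_\sigma$. Hence $(q+s)/n\le C\epsilon_{n,s}$. Also $\iota(q+s)/n\le2$ for large $n$. Write
$$M-\Sigma_0=\frac nN\Big(\frac Sn-\Sigma_0\Big)+\Big(\frac nN-1\Big)\Sigma_0+\frac{\Delta}{N}.$$
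Then (6.1) and Lemma 6.3 give
$$[M-\Sigma_0]_s\le C\epsilon_{n,s},\qquad[\operatorname{tr}M]_s\le C(\tau+q)\le C\tau .$$

Apply Lemma 6.1 conditionally on $(\Delta,Y)$, and then use the Cauchy–Schwarz inequality:
$$[\Sigma-M]_s\le C\Big\{\sqrt{(\|\Sigma_0\|+\epsilon_{n,s})\tau/n}+\tau/n+(\|\Sigma_0\|+\epsilon_{n,s})\sqrt{s/n}\Big\}\le C\epsilon_{n,s}.$$
This proves (4.2).

For $s=\min(\lceil r\rceil+1,\lfloor cn\rfloor)$ we have $s\le3r$, and so $\epsilon_{n,s}\le3\epsilon_n$. Markov's inequality now gives (4.3).

**Step 3: the lower bound.** Put $D=\|\Sigma-\Sigma_0\|$ and $\epsilon_n^\circ=\epsilon_n-\beta$. If $d\le n/2$, then $\Sigma_*\succeq\frac12(\Sigma_0+G/n)$. Apply Lemma 6.3 to the trace and to a leading eigenvector of $\Sigma_0$, and use $M\succeq S/N$. With probability tending to one,
$$\|M\|\ge\|\Sigma_0\|/3,\qquad\operatorname{tr}M\ge\tau/3 . \tag{6.5}$$
This holds for any prior on $\Delta$. Lemma 6.2, applied conditionally on $(\Delta,Y)$, then yields $\epsilon_n^\circ=O_P(D)$.

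Next choose a unit vector $u$ with $|u^\top(\Sigma_*-\Sigma_0)u|=\beta$. We have $u^\top(\Sigma_0+G/n)u\le2\|\Sigma_0\|+\beta$. By (F1), Lemma 6.3 and (6.1),
$$u^\top\Sigma u=\big(1+O_P(n^{-1/2})\big)\frac{u^\top(S+\Delta)u}{n}=u^\top\Sigma_*u+O_P\Big(\frac{\|\Sigma_0\|+\beta}{\sqrt n}+\frac qn(1+\iota\epsilon_n)\Big).$$
The remainder is $O_P(\epsilon_n^\circ)+o_P(\epsilon_n)$. Therefore
$$\epsilon_n=\beta+\epsilon_n^\circ\le D+O_P(\epsilon_n^\circ)+o_P(\epsilon_n)=O_P(D)+o_P(\epsilon_n).$$
So $\epsilon_n=O_P(D)$. Together with (4.2) for $s=2$, this proves part (ii). ∎

### 6.2. Proof of Theorem 4.2

Steps 2 and 3 used the prior on $\Delta$ only through (6.1), so it suffices to verify (6.1).

By (3.3), we may write $\Delta=\Lambda^{1/2}W\Lambda^{1/2}$, where $\Lambda=(\Sigma^{-1}+\Psi^{-1})^{-1}$ and $W\sim W(m+\nu^*,I_q)$ is independent of $(\Sigma,Y)$. By (A.2) in the Appendix, $[W]_s\le C(q+s)$. Therefore
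$$[\Delta]_{s|Y}\le C(q+s)[\Lambda]_{s|Y},\qquad[\operatorname{tr}\Delta]_{s|Y}\le C(q+s)[\operatorname{tr}\Lambda]_{s|Y}.$$
Both sides are finite, because $\Lambda\preceq\Psi$. In case (a), this already gives (6.1), since $\|\Psi\|\le K_0$ and $\operatorname{tr}\Psi\le K_0\min(n,q)$.

In case (b), use $\Lambda\preceq\Sigma$ instead. For $q\le n$ we have $\omega(M)\le2\|M\|$, so Lemma 6.1 gives
$$[\Delta]_{s|Y}\le\frac{C(q+s)}{n}\big(\|S\|+[\Delta]_{s|Y}\big),\qquad[\operatorname{tr}\Delta]_{s|Y}\le\frac{C(q+s)}{n}\big(\operatorname{tr}S+[\operatorname{tr}\Delta]_{s|Y}\big).$$
For small $c$ and large $n$, the prefactor is at most $1/2$. Rearranging and using $\|S\|/n\le K_0+\xi$ proves (6.1). ∎

### 6.3. Proof of Corollary 4.3

Since $X^\top AX\preceq\lambda I_p$, we have $\|G\|=O(\|\Sigma_0\|\sqrt{nr})$. Together with $d\le p$, this gives $\beta=O(\|\Sigma_0\|\sqrt{r/n})$.

The rank of $G$ is at most $p$, so $\operatorname{tr}G\le p\|G\|=O(n\operatorname{tr}\Sigma_0)$. Hence $\tau\asymp\operatorname{tr}\Sigma_0$ and $\epsilon_n\asymp\omega(\Sigma_0)$. Part (ii) of the relevant theorem applies because $d\le n/2$. ∎

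### 6.4. Proof of Theorem 5.1

We first fix $n$ and let $q\to\infty$. Constants in this proof may depend on $n$, $\nu$ and $\pi$.

Let $z_1,\dots,z_q\in\mathbb R^n$ be the columns of $Y$. We use the dual representation of the matrix-$t$ law [3, 4]. Let $\mathbb Q$ be the model in which $H\sim W(n+\nu-1,I_n)$, the $\delta_i$ are i.i.d. $\pi$ and independent of $H$, and
$$z_i\mid H,\Delta\sim N(0,\delta_iH^{-1})\quad\text{independently.}$$
Integrating out $H$ gives the second form in (3.2), with $A=I_n$. So $\Delta$ has the same posterior under $\mathbb Q$ as in our model.

Let $f_H$ be the density of $z_i$ given $H$, and let $Q$ be the posterior of $H$ given $z_2,\dots,z_q$.

**Step 1: the small coordinates force $H$ to be of order $q$.** Let $\mathcal H=\{\kappa qI_n\preceq H\preceq(q/\kappa)I_n\}$. We show that, for small $\kappa>0$,
$$\mathbb P_0\big(Q(\mathcal H^c)\le e^{-q}\big)\to1 . \tag{6.6}$$
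The argument follows Schwartz [19]. The event
$$\mathcal F=\Big\{\sum_{i\ge2}q\|z_i\|^2\le2n(q-1)\Big\}$$
has $\mathbb P_0$-probability tending to one.

Let $\varphi$ be the $N(0,I_n/q)$ density, and choose $0<t_1<t_2$ with $\int_{t_1}^{t_2}\pi\ge1/2$. If $qI_n\preceq H\preceq2qI_n$, then
$$f_H(z)/\varphi(z)\ge\tfrac12\,t_2^{-n/2}e^{-q\|z\|^2/t_1}.$$
The Wishart prior gives this set of matrices mass at least $e^{-Cq}$. So, on $\mathcal F$, the prior average of $\prod_{i\ge2}f_H(z_i)/\varphi(z_i)$ is at least $e^{-C_0q}$, where $C_0$ does not depend on $\kappa$. Consequently
$$\mathbb E_{\mathbb P_0}\big[1_{\mathcal F}\,Q(\mathcal H^c)\big]\le e^{C_0q}\,\mathbb Q(\mathcal F,\ H\notin\mathcal H).$$

On $\mathcal F$, at least half of the indices $i\ge2$ satisfy $q\|z_i\|^2\le4n$. Given $H$ with $\lambda_{\min}(H)<\kappa q$, these events are independent under $\mathbb Q$. Each has probability at most $\theta(\kappa)=P(\delta\chi_1^2\le4n\kappa)$, where $\delta\sim\pi$ is independent of $\chi_1^2$.

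Also, $\operatorname{tr}H$ is chi-square with fixed degrees of freedom, so $\mathbb Q(\|H\|>q/\kappa)\le Ce^{-q/(4\kappa)}$. Therefore
$$\mathbb Q(\mathcal F,\ H\notin\mathcal H)\le2^q\theta(\kappa)^{(q-1)/2}+Ce^{-q/(4\kappa)}.$$
Since $\theta(\kappa)\to0$ as $\kappa\to0$, the right side is at most $e^{-(C_0+2)q}$ for small $\kappa$ and large $q$. Markov's inequality proves (6.6).

**Step 2: the heavy tail lets $\delta_1$ escape.** Since $\pi$ has no exponential moment,
$$\limsup_{j\to\infty}\,2^{-j}\log\int_{2^j}^{2^{j+1}}\pi=0 .$$
So there is a sequence of pairs $(x,\eta)$ with $x\to\infty$, $1/x\le\eta\to0$ and $\int_x^{2x}\pi\ge e^{-\eta x}$. Along this sequence put $q=\lceil\sqrt\eta\,x\rceil$. Then $q\ge\sqrt x\to\infty$, and each of $\eta x$, $\log x$ and $q^2/x$ is $o(q)$.

Let $\mathcal E=\{nq/2\le\|z_1\|^2\le2nq\}$. For $z_1\in\mathcal E$ and $H\in\mathcal H$,
$$f_H(z_1)\ge c\,e^{-\eta x}x^{-n/2}\exp\{-nq^2/(\kappa x)\}=e^{-o(q)}.$$
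On the event in (6.6), it follows that $\int f_H(z_1)\,Q(dH)\ge e^{-o(q)}$ uniformly on $\mathcal E$.

Under $\mathbb P_0$, the column $z_1$ is independent of the others and has density at most one. Bayes' formula therefore gives, on the event in (6.6),
$$\begin{aligned}\mathbb E_{\mathbb P_0}\big[1_{\mathcal E}\,\Pi_n(\delta_1\le n^2q\mid Y)\,\big|\,z_2,\dots,z_q\big]&\le e^{o(q)}\,\mathbb Q(\mathcal E,\ \delta_1\le n^2q\mid z_2,\dots,z_q)\\&\le e^{o(q)}\big\{e^{-q}+P\big(\chi_n^2\ge\kappa q/(2n)\big)\big\}\to0 .\end{aligned}$$
The second line uses that $z_1^\top Hz_1/\delta_1\sim\chi_n^2$ under $\mathbb Q$, given $H$, $\delta_1$ and the other columns.

For each $n$ we can thus choose $q_n\ge n$ with
$$\mathbb P(\delta_1\le n^2q_n)\le P(\chi_n^2\notin[n/2,2n])+1/n .$$
Now let $n\to\infty$. By (F1), $\Sigma_{11}=(S_{11}+\delta_1)/\chi^2_{n+\nu}$, which exceeds $nq_n/2$ with probability tending to one. ∎

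### 6.5. Proof of Theorem 5.2

In (6.4) we have
$$h_1\ge S_{11}-S_{1,-1}(S_{-1,-1})^{-1}S_{-1,1}\sim q\chi^2_{n-q+1}.$$
With probability tending to one, this gives $h_1\ge n^2/5$ for all values of $\delta_2,\dots,\delta_q$. Also $m\ge2n/5$ for large $n$. So (6.4) is at least $n/12$ for $x\le n^2/25$.

The normal prior density of $\log\delta_1$ has logarithmic derivative at least $-C\log n$ on this range. Hence the conditional posterior density of $\log\delta_1$ has logarithmic derivative at least $n/13$ there. Shifting by $\log2$ gives
$$\Pi_n(\delta_1\le n^2/50\mid Y)\le2^{-n/13}.$$
By (F1), $\Sigma_{11}\ge(1+o_P(1))(q+n/50)$. Since $n/50\ge q/25$ and $\|\Sigma_0\|=q$, the claim follows. ∎

### 6.6. Proof of Theorem 5.3

The hypotheses force $q/n\to\infty$. Write $\Delta=tU$ with $t=\operatorname{tr}\Delta$. The Jacobian of this change of variables is proportional to $t^{q(q+1)/2-1}$. By (3.2), the posterior density of $t$ given $U$ is proportional to
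$$t^{q(\nu^*-n)/2-1}e^{-t/(2\psi_n)}\,\big|I_n+t^{-1}YU^{-1}Y^\top\big|^{-(n+m)/2}.$$
The last factor is non-decreasing in $t$. So $t$ stochastically dominates $\psi_n\chi^2_{q(\nu^*-n)}$.

Since $\nu^*>q-1$, we get $\operatorname{tr}M\ge q\operatorname{tr}\Psi/(2n)$ with probability tending to one. Hence $\operatorname{tr}M/\operatorname{tr}\Sigma_0\to\infty$ in probability. By (6.5), $\omega(M)/\omega(\Sigma_0)\to\infty$ in probability as well. Lemma 6.2 completes the proof. ∎

## 7. Discussion

Under the usual light-tailed mixing densities, the relative error of the DSIW posterior is governed by the effective rank of $\Sigma_0$, whatever the dimension. This agrees with the inconsistency results of [17], which concern well-conditioned matrices, for which $r\asymp q$. Under Assumption 2 we have $\epsilon_n\ge k_\sigma q/n$, so the gain for $q\ge n$ is necessarily a gain in relative error. Our proofs also cover the plain IW prior with a fixed scale satisfying $\|\Delta\|=O(q)$ and $\operatorname{tr}\Delta=O(nq)$, because (6.1) is then immediate.

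Some questions remain open. Irregular densities that have an exponential moment but violate Assumption 3(a) are not classified. Theorem 5.1 does not identify the smallest dimension at which a given heavy-tailed prior fails. We have also kept $\nu$ fixed, so the question in [17] about hyperpriors on $\nu$ with unbounded support is not addressed.

## Appendix: Proofs of the technical lemmas

Let $R$ be a random symmetric $k\times k$ matrix such that $P(|u^\top Ru|>\alpha\sqrt t+\gamma t)\le4e^{-t}$ for all unit vectors $u$ and all $t>0$. A union bound over a $1/4$-net with at most $9^k$ points [20] gives
$$[R]_s\le C\big(\alpha\sqrt{k+s}+\gamma(k+s)\big). \tag{A.1}$$
If $W\sim W(a,I_k)$, then $u^\top Wu\sim\chi_a^2$. So for every real $a>k-1$,
$$[W-aI_k]_s\le C\big(\sqrt{a(k+s)}+k+s\big). \tag{A.2}$$

The next lemma turns bounds on subspaces into a bound of the Koltchinskii–Lounici form [9]. It uses the familiar device of grouping eigenvalues into dyadic blocks. It requires no independence, and so it applies to IW matrices.

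**Lemma A.1.** *Let $V\succeq0$ be a random $q\times q$ matrix, let $0\preceq V_0\preceq I_q$ be fixed, and let $2\le s\le n$ and $K\ge1$. Suppose that every fixed orthogonal projection $P$ of rank $k$ satisfies*
$$[P(V-V_0)P]_s\le K\big(\sqrt{(k+s)/n}+k/n\big). \tag{A.3}$$
*Then, for every fixed $M\succeq0$,*
$$[M^{1/2}(V-V_0)M^{1/2}]_s\le CK\big(\omega(M)+\|M\|\sqrt{s/n}\big).$$

*Proof.* We may take $M=\operatorname{diag}(\mu_1,\dots,\mu_q)$ with $1=\mu_1\ge\mu_2\ge\cdots$. Set $\mu_k=0$ for $k>q$ and $\rho=\operatorname{tr}M$, so that $\mu_k\le\rho/k$. Let $P_k$ project onto the first $\min(k,q)$ coordinates. Split $M=M_1+M_2$, where $M_1=P_nM$.

*The first $n$ coordinates.* Let $k_j=2^j\lceil\rho+s\rceil$. Partition these coordinates into the blocks $[1,k_0]$ and $(k_{j-1},k_j]$, $j\ge1$. On block $j$ the eigenvalues of $M$ are at most $w_j$, where $w_0=1$ and $w_j=\mu_{k_{j-1}}$. We have
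$$\sum_jw_j\le1+\sum_{j\ge1}\frac{\rho}{k_{j-1}}\le3,\qquad\sum_jw_jk_j\le k_0+4\rho\le5k_0 .$$
The second bound holds because, for $j\ge1$, $w_jk_j$ is at most four times the sum of the $\mu_i$ over the preceding dyadic interval.

Put $\zeta_j=\|P_{k_j\wedge n}(V-V_0)P_{k_j\wedge n}\|$. By (A.3), $[\zeta_j]_s\le3K\sqrt{k_j/n}$. For $i\le j$, the $(i,j)$ block of $M_1^{1/2}(V-V_0)M_1^{1/2}$ has norm at most $\sqrt{w_iw_j}\,\zeta_j$.

The squared norm of a matrix is at most the sum of its squared block norms, which here is at most $6\sum_jw_j\zeta_j^2$. Minkowski's inequality in $L^{s/2}$ gives
$$[M_1^{1/2}(V-V_0)M_1^{1/2}]_s\le CK\sqrt{(\rho+s)/n}.$$

*The remaining coordinates.* For $k\ge n$, (A.3) gives $[P_kVP_k]_s\le4Kk/n$. Since $M_2\preceq\sum_{k>n}(\mu_k-\mu_{k+1})P_k$,
$$[M_2^{1/2}VM_2^{1/2}]_s=[V^{1/2}M_2V^{1/2}]_s\le\sum_{k>n}(\mu_k-\mu_{k+1})[P_kVP_k]_s\le4K\rho/n .$$

*The cross term.* Because $V\succeq0$,
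$$\|M_1^{1/2}VM_2^{1/2}\|^2\le\|P_nVP_n\|\,\|M_2^{1/2}VM_2^{1/2}\|.$$
Hence $[M_1^{1/2}VM_2^{1/2}]_s\le4K\sqrt{\rho/n}$.

The last two bounds also hold with $V_0$ in place of $V$. Adding the pieces proves the lemma. ∎

### Proof of Lemma 6.1

Write $\Sigma=M^{1/2}VM^{1/2}$ with $V\sim IW(n+m,NI_q)$. By (F1), a $k$-dimensional compression of $V$ has the law of $NW^{-1}$, where $W\sim W(a,I_k)$, $a=k+l-1$ and $l=n+\nu$.

We bound $\lambda_{\min}(W)$ by the calculation in [2], repeated here because $a$ need not be an integer. The unordered eigenvalues of $W$ have density [12, Section 3.2]
$$Z_{k,a}^{-1}\prod_i\lambda_i^{l/2-1}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|,\qquad Z_{k,a}=k!\,2^{ka/2}\prod_{j=1}^k\frac{\Gamma(j/2)\,\Gamma((a-j+1)/2)}{\Gamma(1/2)} .$$
Bound $\lambda_i-\lambda_{\min}$ by $\lambda_i$ and integrate out the other eigenvalues. By the duplication formula, the density of $\lambda_{\min}(W)$ at $x$ is at most
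$$\frac{kZ_{k-1,a+1}}{Z_{k,a}}\,x^{l/2-1}=\frac{2^{l/2-1}\,\Gamma((k+l)/2)}{\Gamma(k/2)\,\Gamma(l)}\,x^{l/2-1}.$$
Now use $\Gamma((k+l)/2)/\Gamma(k/2)\le((k+l)/2)^{l/2}$ and $\Gamma(l+1)\ge(l/e)^l$. This gives
$$P(\lambda_{\min}(W)\le x)\le\big(e^2(k+l)x/l^2\big)^{l/2}.$$
Since $2s\le l/4$, it follows that $[W^{-1}]_{2s}\le C(k+n)/n^2$.

For $k\le n$, the Cauchy–Schwarz inequality and (A.2) give
$$[NW^{-1}-I_k]_s\le[W^{-1}]_{2s}\,[W-NI_k]_{2s}\le C\sqrt{(k+s)/n}.$$
For $k>n$, we have $[NW^{-1}-I_k]_s\le1+N[W^{-1}]_s\le Ck/n$.

Thus (A.3) holds with $V_0=I_q$, and Lemma A.1 gives the first claim. The case $k=1$ gives $[\Sigma_{ii}]_s\le CM_{ii}$, and summing over $i$ gives the second. ∎

### Proof of Lemma 6.2

All $O_P$ and $o_P$ terms in this proof are uniform in $q$, $M$ and $\Sigma_0$. Rotate so that $M$ is diagonal with first entry $\mu_1=\|M\|$. Put $D=\|\Sigma-\Sigma_0\|$ and $y=\operatorname{tr}M/n$.

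By (F1), the density of $\Sigma_{11}$ is bounded by $C\sqrt n/\mu_1$. Hence $\mu_1/\sqrt n=O_P(D)$. This proves the lemma when $\operatorname{tr}M\le2\mu_1$, so assume $\operatorname{tr}M>2\mu_1$.

By (F1) and (F2), the diagonal entries of $\Sigma_{22\cdot1}$ have the laws $NM_{ii}/\chi^2_{n+\nu+1}$, $i\ge2$. The triangle inequality in $L^1$ gives $\operatorname{tr}\Sigma_{22\cdot1}=(1+o_P(1))(\operatorname{tr}M-\mu_1)$. So the conditional covariance matrix $\Lambda$ of $\Sigma_{21}$ in (F2) satisfies $\operatorname{tr}\Lambda\ge\mu_1y/3$ with probability tending to one.

For $g\sim N(0,\Lambda)$, any fixed vector $w$ and any $t>0$,
$$\mathbb Ee^{-t\|g-w\|^2/2}\le|I+t\Lambda|^{-1/2}\le(t\operatorname{tr}\Lambda)^{-1/2}.$$
Taking $t=1/(\eta^2\operatorname{tr}\Lambda)$ gives $P(\|g-w\|^2\le\eta^2\operatorname{tr}\Lambda)\le\sqrt e\,\eta$.

Apply this to $g=\Sigma_{21}$, first with $w=(\Sigma_0)_{21}$ and then with $w=0$. For the second application, note that $\Sigma^2\preceq\|\Sigma\|\Sigma$ implies $\|\Sigma\|\ge\|\Sigma_{21}\|^2/\Sigma_{11}$. We obtain
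$$\mu_1y=O_P(D^2),\qquad y=O_P(\|\Sigma\|).$$

Let $v$ be a unit vector with $|v^\top\Sigma_0v|=\|\Sigma_0\|$. By (F1),
$$\|\Sigma\|\le D+\|\Sigma_0\|\le2D+v^\top\Sigma v=2D+O_P(\mu_1).$$
Hence $y^2=O_P(Dy+\mu_1y)=O_P(Dy+D^2)$, which forces $y=O_P(D)$. Therefore $\omega(M)=\sqrt{\mu_1y}+y=O_P(D)$. ∎

### Proof of Lemma 6.3

Let $Z=E\Sigma_0^{-1/2}$. By the polar decomposition, $A^{1/2}XB_0=UG^{1/2}$ with $\|U\|\le1$. Define
$$F=\big(U,\ n^{-1/2}A^{1/2}Z\big),\qquad V=F^\top F,\qquad M_0=\operatorname{diag}(G/n,\Sigma_0),\qquad J=(I_q,\ I_q)^\top .$$
Then $V_0:=\mathbb EV=\operatorname{diag}(U^\top U,(1-d/n)I_q)\preceq I_{2q}$. Since $FM_0^{1/2}J=n^{-1/2}A^{1/2}Y$,
$$S/n-\Sigma_*=J^\top M_0^{1/2}(V-V_0)M_0^{1/2}J. \tag{A.4}$$

Let $w=(w_1,w_2)\in\mathbb R^{2q}$ be a unit vector, and put $z=Zw_2$. The entries of $z$ are independent and centered, with sub-Gaussian norm at most $\sigma_0$. Moreover,
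$$w^\top(V-V_0)w=\frac{z^\top Az-\mathbb Ez^\top Az}{n}+\frac{2z^\top A^{1/2}Uw_1}{\sqrt n}.$$
We have $\|A\|\le1$ and $\operatorname{tr}A^2\le n$. Apply the Hanson–Wright inequality [16] to the first term and Hoeffding's inequality to the second. The sum exceeds $C(\sqrt{t/n}+t/n)$ in absolute value with probability at most $4e^{-t}$. By (A.1), condition (A.3) holds.

Now $\operatorname{tr}M_0=\tau$, $\|M_0\|\le\|\Sigma_0\|+\beta$ and $\|J\|^2=2$. Lemma A.1 and (A.4) give
$$[S/n-\Sigma_*]_s\le C\Big\{\sqrt{(\|\Sigma_0\|+\beta)\tau/n}+\tau/n+(\|\Sigma_0\|+\beta)\sqrt{s/n}\Big\}\le C\epsilon_{n,s}.$$
Since $\|\Sigma_*-\Sigma_0\|=\beta$, the first claim follows.

The second claim is the case $k=1$ of (A.3), applied in the direction $M_0^{1/2}Ju$. The squared length of that vector is $u^\top(\Sigma_0+G/n)u$. Summing over the coordinate vectors and using $\operatorname{tr}\Sigma_*\le\tau$ gives the trace bounds. ∎
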